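# Distribution-free Halfspace Testing with Few Samples Takes $2^{n/r}$ Queries in $r$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Patel proved that a distribution-free tester for halfspaces over $\{0,1\}^n$ with $k$ samples needs $\exp(\tilde\Omega(\sqrt{n/k}))$ queries, for $n^{.99}\le k\le O(n/\log^3 n)$. We determine the exact exponent of this tradeoff for testers with a bounded number of rounds. With $r$ rounds of queries and $k$ samples, where $k=o(n)$ and $k=\omega(r^2\log 2r)$, the query complexity is $2^{(1\pm o(1))n/r}$.

In particular, a nonadaptive tester with $o(n)$ samples needs $2^{n-o(n)}$ queries. In contrast, for every constant $c>0$, an adaptive tester with $2^{cn}$ queries needs only a constant number of samples. For testers with unlimited adaptivity, we raise the lower bound to $\exp(\Omega(n/k))$ for all $1\le k\le n/250$.

## 1 Introduction

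A halfspace, or LTF, is a function $f(x)=\mathrm{sgn}(w^Tx-\theta)$. Halfspaces over $\{0,1\}^n$ have VC dimension $n+1$, so learning one to constant error under an unknown distribution takes $\Theta(n)$ samples. When samples are scarce, one may hope to replace them with queries, especially if the goal is only to test whether $f$ is a halfspace. This paper studies how many queries that takes.

We work in the distribution-free model of Goldreich, Goldwasser and Ron [12]. A tester queries an unknown function $f$ and draws samples from an unknown distribution $\mathcal D$. It must accept halfspaces and reject functions that are $\epsilon$-far from all halfspaces under $\mathcal D$. When $\mathcal D$ is known to be uniform, $\mathrm{poly}(1/\epsilon)$ queries suffice [14].

For unknown $\mathcal D$, Glasner and Servedio [11] and then Chen and Xie [8] proved lower bounds of $\tilde\Omega(n^{1/5})$ and $\tilde\Omega(n^{1/3})$. For testers that make no queries, Blais, Ferreira Pinto and Harms [2] proved $\Omega(n/\log n)$, and Chen, Ferreira Pinto, Harms, Patel and Servedio [5] recently obtained the tight bound $\Theta(n/\epsilon)$.

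For testers with queries, the strongest published result we know is that of Chen and Patel [7] (see also the recent account in [6]). They show that over the hypercube, $k$ samples force $\exp(\tilde\Omega(\sqrt{n/k}))$ queries when $n^{.99}\le k\le O(n/\log^3n)$. Over $\mathbb R^n$, they show that no finite number of queries brings the sample complexity to $o(n/\log n)$.

**Our contribution.** We show that for a wide range of parameters the cost of giving up samples is governed by the number of rounds of adaptivity, and we find its exponent.

**Theorem 1.1 (Main Theorem).** *Fix $\epsilon\in(0,1/2)$. Let $r=r(n)$ and $k=k(n)$ satisfy $k=o(n)$ and $k=\omega(r^2\log 2r)$. The optimal query complexity of an $r$-round distribution-free $\epsilon$-tester for halfspaces over $\{0,1\}^n$ with $k$ samples is*
$$2^{(1\pm o(1))\,n/r}.$$

At $k=n^{.99}$, where [7] gives $\exp(\tilde\Omega(n^{.005}))$, this determines the exponent for every $r\le n^{.49}$. The lower bound comes from the following inequality, which holds for any number of rounds. All our lower bounds allow two-sided error.

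**Theorem 1.2.** *Fix $\epsilon\in(0,1/2)$, let $n$ be sufficiently large, and let $k\ge\sqrt n$. If a distribution-free $\epsilon$-tester for halfspaces over $\{0,1\}^n$ draws at most $k$ samples and makes at most $q_i$ queries in round $i$, for $i=1,\dots,r$, then*
$$\prod_{i=1}^r(q_i+1)\ \ge\ 2^{\,n-122k}.$$

Taking every $q_i=1$ shows that any tester needs $\Omega(n)$ samples plus queries, with no logarithmic loss. The upper bound in Theorem 1.1 comes from a tester whose sample complexity does not depend on $n$.

**Theorem 1.3.** *For all $n,r\ge1$, $\gamma\in(0,1]$ and $\epsilon\in(0,1/2)$, there is an $r$-round distribution-free $\epsilon$-tester for halfspaces over $\{0,1\}^n$ that makes at most $2^{(1+\gamma)n/r}$ queries per round and whose number of samples is*
$$O\!\left(\frac{r^2\log(2r/\gamma)}{\gamma^3\epsilon^2}\right).$$

We know of no earlier tester with $o(n)$ samples and $2^{(1-\Omega(1))n}$ queries. By the lower bound of [7], Theorem 1.3 has no analogue over $\mathbb R^n$.

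The instances behind Theorem 1.2 can also be adapted to testers with arbitrarily many rounds. This squares the exponent of [7] and widens its range.

**Theorem 1.4.** *Fix $\epsilon\in(0,1/2)$, let $n$ be sufficiently large, and let $1\le k\le n/250$. Every distribution-free $\epsilon$-tester for halfspaces over $\{0,1\}^n$ with at most $k$ samples makes $\exp(\Omega(n/k))$ queries.*

For unlimited adaptivity our bounds do not match. Let $L$ lie between a large constant and $\sqrt n$. Theorems 1.3 and 1.4 place the sample complexity of testing with $2^{n/L}$ queries between $\Omega(L)$ and $O(L^2\log L)$. We leave this gap open.

### 1.1 Proof Overview

Our lower bounds start from the "lock and key" construction of [5], which was designed for testers without queries. A point is a pair $(y,t)$, where $t$ is an integer written in binary. The halfspace compares $t$ with a secret threshold $u^Ty$, and samples have $t$ next to that threshold. The label of a sample is then a low-order digit of $u^Ty$, and it looks like a coin flip.

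To handle queries, we give $t$ almost all of the $n$ bits. We also confine $y$ to a small set using a restricting hyperplane, an idea from [7]. As in [7], we simulate the tester with an oracle that is correct outside a small failure set. Here the tester reaches the failure set only by locating the threshold of an unsampled $y$. We may reveal all of $u$ except one real parameter, which turns this task into a search on a line. A round of $q$ queries then has only $q+1$ outcomes, which gives Theorem 1.2. For Theorem 1.4 we additionally protect each $y$ with passwords, so that the search cannot begin.

The upper bound is the less expected direction. After $O(n^2N)$ random queries, the tester holds a halfspace $g$ that errs on at most a $1/N$ fraction of the cube. However, $\mathcal D$ may be concentrated on those errors. We show that, up to a logarithmic factor, $n/\log N$ unlabeled samples yield a *container*: a set of density close to $1/N$ that covers nearly all the $\mathcal D$-mass of the errors. The tester increases the weight of the container and repeats, in the manner of Clarkson's reweighting [10]. Each round gains about $\log N$ of the $n$ bits needed to locate a point.

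Braverman, Kol, Moran and Saxena [3] constructed families of $(nN)^{O(n)}$ containers for halfspaces over arbitrary point sets. That count is too large for us, since it corresponds to about $n$ samples. We remove the dependence on $N$ by using the integrality of the cube, through Chow's argument [9]. A related count of short sums of cube points underlies the comparison-query algorithm of Kane, Lovett, Moran and Zhang [13]. Indexing containers by short fingerprints is an idea from the hypergraph container method [1, 15].

## 2 Preliminaries

**Notation.** Logarithms are base 2, and $\mathrm{sgn}(0)=1$. For $f,g:\{0,1\}^n\to\{\pm1\}$, let $\mathrm{Dis}(f,g)=\{x:f(x)\ne g(x)\}$. We call $f$ *$\epsilon$-far from LTFs under $\mathcal D$* if $\mathcal D(\mathrm{Dis}(f,h))\ge\epsilon$ for every LTF $h$.

**Distribution-free Testing.** We measure adaptivity by batches of queries, as in Canonne and Gur [4]. In our convention, one round means nonadaptive.

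**Definition 2.1.** *An $r$-round distribution-free $\epsilon$-tester first receives independent samples $(x,f(x))$ with $x\sim\mathcal D$. It then makes $r$ batches of queries to $f$, each depending on the samples, its coins and all earlier answers. For every $(f,\mathcal D)$, it must accept with probability at least $2/3$ if $f$ is an LTF, and reject with probability at least $2/3$ if $f$ is $\epsilon$-far from LTFs under $\mathcal D$.*

Samples in [7] are unlabeled. Supplying the labels only strengthens our lower bounds, and in the upper bound the labels could instead be queried in the last round. We do not restrict running time.

We use two routine facts, which are proved in Appendix A.

**Lemma 2.1.** *Fix $\epsilon<1/2$, and let $\mathcal D$ be uniform on $M\ge n^{3/2}$ points of $\{0,1\}^n$. A function that takes independent uniform signs on these points is $\epsilon$-far from LTFs under $\mathcal D$ with probability $1-o(1)$.*

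**Lemma 2.2.** *Let $\theta$ be Gaussian with any mean and standard deviation $\tau$, and let $t=\lfloor\theta+1/2\rfloor$. Let $\xi$ be an independent uniform sign. The total variation distance between $(t,\mathrm{sgn}(t-\theta))$ and $(t,\xi)$ is at most $1/\tau$.*

## 3 Lower Bounds for Testers with Few Samples

Throughout this section $\epsilon<1/2$ is fixed, $n$ is large, and $\mathsf{ALG}$ is an $\epsilon$-tester that draws exactly $k\le n$ samples.

### 3.1 Preparation

Write $n=s+b$ with $b\ge4\log n$. We view a point of the cube as $(y,t)$, where $y\in\{0,1\}^s$ and the last $b$ bits encode an integer $t\in[-2^{b-1},2^{b-1})$. The integer $t$ is an affine function of those bits.

A *frame* is an affine function $\lambda:\{0,1\}^s\to\mathbb Z$ whose zero set $Y$ has at least $n^{3/2}$ points. To build frames, note that a system of integer affine equations $E_1=\dots=E_m=0$ over the cube is equivalent to the single equation $\sum_iK^iE_i=0$, for a large enough integer $K$.

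Given a frame, which may be random, let $\sigma=2^b/n^2$ and independently draw $u\sim\mathcal N(0,\sigma^2I_s)$. Put $t_y=\lfloor u^Ty+1/2\rfloor$, and let $\mathcal D$ be uniform on $\{(y,t_y):y\in Y\}$. We consider two experiments.

1. In the *yes* experiment, $f(y,t)=\mathrm{sgn}(\lambda(y))$ for $y\notin Y$, and $f(y,t)=\mathrm{sgn}(t-u^Ty)$ for $y\in Y$.
2. In the *no* experiment, $f$ is the same except that the support points of $\mathcal D$ receive independent uniform signs.

These definitions make sense for every integer $t$. By convention, $\mathsf{ALG}$ rejects if it receives a sample whose $t$ is out of range. Since $\mathbb E\|u\|_1\le n\sigma$, with probability at least $1-4/n$ we have $\|u\|_1<2^{b-2}$, and then every $t_y$ is in range.

On the cube, the yes function equals $\mathrm{sgn}(K\lambda(y)+t-u^Ty)$ for large $K$, so it is an LTF. Together with Lemma 2.1, this gives
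$$\Pr_{\rm yes}[\mathsf{ALG}\text{ accepts}]-\Pr_{\rm no}[\mathsf{ALG}\text{ accepts}]\ \ge\ 1/3-o(1).\tag{3.1}$$

### 3.2 The Hidden Threshold Lemma

Let $I\subseteq Y$ be the set of $y$-parts of the samples. For $\rho\in(0,1]$, call $I$ *$\rho$-separated* if every $y\in Y$ has Euclidean distance at least $\rho$ from $\mathrm{span}(I\setminus\{y\})$. Such an $I$ is linearly independent.

Suppose $I$ is $\rho$-separated. Let $u_\perp$ be the projection of $u$ onto $\mathrm{span}(I)^\perp$. Let $u^\circ$ be the unique vector that has the same projection and satisfies $(u^\circ)^Ty=t_y$ for all $y\in I$. Define the *reference oracle*
$$g(y,t)=\begin{cases}\mathrm{sgn}(\lambda(y))&\text{if }y\notin Y,\\ \text{the observed label}&\text{if }(y,t)\text{ is a sample},\\ \mathrm{sgn}(t-(u^\circ)^Ty)&\text{otherwise,}\end{cases}$$
and the *failure set*
$$F=\{(y,t):\ y\in Y\setminus I,\ |t-(u^\circ)^Ty|\le n^2/\rho\}.$$
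We write $\mathsf{ALG}^g$ for the run in which queries are answered by $g$.

**Lemma 3.1 (Hidden Threshold Lemma).** *Suppose that $I$ is $\rho$-separated with probability at least $0.99$, and that $k/(\rho\sigma)=o(1)$. Then*
$$\Pr_{\rm no}\big[I\text{ is $\rho$-separated and }\mathsf{ALG}^g\text{ queries a point of }F\big]\ \ge\ 1/4.$$

*Proof.* The frame and the sequence of $y$-parts of the samples have the same law in both experiments, and they are independent of $u$. Condition on them, and assume that $I=\{y_1,\dots,y_a\}$ is $\rho$-separated.

We first show that $f=g$ outside $F$ in both experiments. Let $y_1^*,\dots,y_a^*$ be the dual basis in $\mathrm{span}(I)$. The norm of $y_i^*$ is the reciprocal of the distance from $y_i$ to the span of the others, so it is at most $1/\rho$. Since $u-u^\circ=\sum_i(u^Ty_i-t_{y_i})y_i^*$, every $y\in Y$ satisfies
$$|(u-u^\circ)^Ty|\le \frac{k\sqrt n}{2\rho}\le \frac{n^2}{\rho}-1.$$
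Thus if $y\in Y\setminus I$ and $(y,t)\notin F$, then $t\ne t_y$, and $t-u^Ty$ has the same sign as $t-(u^\circ)^Ty$. If $y\in I$ and $t\neq t_y$, then both $f$ and $g$ equal $\mathrm{sgn}(t-t_y)$. The remaining cases hold by definition.

Next consider the *view*, which consists of $\lambda$, the labeled samples and $u_\perp$. It determines $g$ and $F$. The vector $u_\perp$ is independent of the numbers $\theta_i=u^Ty_i$. Given all $\theta_j$ with $j\ne i$, the variable $\theta_i$ is Gaussian with standard deviation at least $\rho\sigma$. Replace the labels $\mathrm{sgn}(t_{y_i}-\theta_i)$ by independent signs one at a time. By Lemma 2.2, each step changes the law of the view by at most $1/(\rho\sigma)$ in total variation.

We can therefore couple the experiments so that, when $I$ is $\rho$-separated, their views differ with probability at most $k/(\rho\sigma)$. Give $\mathsf{ALG}$ the same coins in both. If the views agree and $\mathsf{ALG}^g$ avoids $F$, then both real runs coincide with $\mathsf{ALG}^g$. So the left side of (3.1) is at most $0.01+o(1)$ plus the probability in the lemma. ∎

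### 3.3 Lower Bounds for $r$ Rounds

Theorem 1.2 is trivial when $122k\ge n$, so assume $\sqrt n\le k<n/122$. Set
$$p=40k,\qquad s=3p,\qquad b=n-120k>2k,\qquad \rho=3^{-k/2}.$$
Split the coordinates of $y$ into three blocks of size $p$. Take a frame whose zero set $Y$ consists of the vectors with exactly one 1 in each block. Then $n^{3/2}\le|Y|=p^3\le n^3$, and $k/(\rho\sigma)\le n^3\,3^{k/2}/4^k=o(1)$.

**Lemma 3.2.** *The set $I$ is $\rho$-separated with probability at least $0.99$.*

*Proof.* Form the bipartite graph that joins each of the $k$ samples to the three nonzero coordinates of its $y$-part. A sample is adjacent to two specified coordinates with probability at most $p^{-2}$. So the expected number of cycles is at most
$$\sum_{h\ge2}k^h(3p)^hp^{-2h}=\sum_{h\ge2}(3/40)^h<0.01.$$

Suppose the graph is a forest. Any $h\ge2$ samples have $3h$ incident edges, and hence at least $2h+1$ neighbors. At least $2(2h+1)-3h\ge4$ of these neighbors are adjacent to exactly one of the $h$ samples. Therefore a linear combination of the sampled vectors with two or more nonzero coefficients has at least four nonzero entries, and it cannot belong to $Y$. It follows that no $y\in Y$ lies in $\mathrm{span}(I\setminus\{y\})$. In particular, $I$ is linearly independent.

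The squared distance from $y$ to that span is the ratio of the Gram determinants of $I\cup\{y\}$ and $I\setminus\{y\}$. The first is a positive integer. The second is at most $3^k$ by Hadamard's inequality. ∎

*Proof of Theorem 1.2.* In the no experiment, condition on the labeled samples, with $I$ being $\rho$-separated. The vector $u_\perp$ is still a spherical Gaussian in $\mathrm{span}(I)^\perp$.

We first choose a direction to keep hidden. Let $\zeta$ be a standard Gaussian in $\mathrm{span}(I)^\perp$. For $y\in Y\setminus I$, the variable $\zeta^Ty$ has standard deviation at least $\rho$. Hence $|\zeta^Ty|<\rho/(2|Y|)$ with probability at most $1/(2|Y|)$. Also, $\|\zeta\|_2>2\sqrt n$ with probability at most $1/4$. By a union bound, there is a unit vector $\nu\perp I$, depending only on $I$, such that
$$|\nu^Ty|\ge\frac{\rho}{4n^{7/2}}\qquad\text{for all }y\in Y\setminus I.$$

Write $u_\perp=\tau\nu+u'$ with $u'\perp\nu$. Condition further on $u'$ and on the coins of $\mathsf{ALG}$. The only randomness left in $g$ and $F$ is $\tau\sim\mathcal N(0,\sigma^2)$.

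Each $(u^\circ)^Ty$ is an affine function of $\tau$ with slope $\nu^Ty$. Thus the value of $g$ at any fixed point is a monotone function of $\tau$, and a fixed batch of $q$ queries has at most $q+1$ possible answer vectors. As $\tau$ ranges over $\mathbb R$, the number of distinct points that $\mathsf{ALG}^g$ can query is therefore at most
$$\sum_{i=1}^rq_i\prod_{j<i}(q_j+1)\ <\ \prod_{i=1}^r(q_i+1)=:P.$$

A fixed point belongs to $F$ only when $\tau$ lies in an interval of length at most $8n^{11/2}/\rho^2$. This has probability at most $4n^{11/2}/(\rho^2\sigma)\le n^83^k/2^b$. A union bound and Lemmas 3.1 and 3.2 give $P\cdot n^83^k/2^b\ge1/4$. Since $k\ge\sqrt n$, we have $4n^83^k\le4^k$. Hence $P\ge2^{b-2k}=2^{n-122k}$. ∎

### 3.4 Lower Bounds for Unlimited Adaptivity

Binary search defeats the preceding frame. We now use a random frame in which the unsampled elements of $Y$ are themselves hard to find.

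*Proof of Theorem 1.4.* Let
$$\kappa=\lceil\tfrac32\log n\rceil,\qquad p=16k,\qquad d=\lfloor n/(8\kappa p)\rfloor.$$
If $d=0$, then $n/k=O(\log n)$. Theorem 1.2, applied with $\lfloor n/250\rfloor$ samples and one query per round, shows that $\mathsf{ALG}$ makes at least $n/2=\exp(\Omega(n/k))$ queries. So assume $d\ge1$, and take $b=\lceil4\log n\rceil$ and $\rho=1$. Then $k/(\rho\sigma)\le1/n$.

**The frame.** Call each pair $(a,c)\in[2\kappa]\times\{0,\dots,p-1\}$ a *cell*, and give it an independent uniform password $\pi_{a,c}\in\{0,1\}^d$. For each $a\in[2\kappa]$, draw $v_a$ uniformly from $\{0,\dots,p-1\}^\kappa$, and put $H_a(j)=v_a^Tj\bmod p$ for $j\in\{0,1\}^\kappa$. The coordinates of $y$ are:

- an index $j\in\{0,1\}^\kappa$;
- a $\kappa$-bit nonnegative integer $z_a$ for each $a$;
- for each cell, a bit $\chi_{a,c}$ and bits $x_{a,c,i,0},x_{a,c,i,1}$ for $i\in[d]$.

These use at most $O(\log^2n)+6\kappa pd\le n-b$ coordinates. Let $E(y)=0$ be a single integer affine equation expressing that all unused coordinates are zero and that, for all $a,c,i$,
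$$\sum_c\chi_{a,c}=1,\qquad \sum_cc\,\chi_{a,c}+pz_a=v_a^Tj,\qquad x_{a,c,i,0}+x_{a,c,i,1}=\chi_{a,c}.$$
The function $E$ does not depend on the passwords. A solution consists of an index $j$ together with a $d$-bit guess for each of its cells $(a,H_a(j))$. The number of wrongly guessed bits is the linear function
$$W(y)=\sum_{a,c,i}x_{a,c,i,\,1-\pi_{a,c}(i)}\in[0,n].$$
Set $\lambda=(n+1)E-W$. Its zero set $Y$ contains exactly one point $y_j$ for each index $j$, namely the solution whose guesses are all correct. So $|Y|=2^\kappa\ge n^{3/2}$.

**Separation.** The set $J$ of sampled indices is independent of the $v_a$ and the passwords. Call the cell $(a,H_a(j))$ *private to $j$* if $H_a(j)\neq H_a(j')$ for all $j'\in J\setminus\{j\}$.

For $j\neq j'$ we have $\Pr[H_a(j)=H_a(j')]=1/p$, because $j-j'$ has an entry equal to $\pm1$. Given $J$, the $2\kappa$ cells of $j$ therefore fail to be private independently, each with probability at most $1/16$. So $j$ has fewer than $\kappa$ private cells with probability at most $\binom{2\kappa}{\kappa}16^{-\kappa}\le4^{-\kappa}$.

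Let $G$ be the event that every index has at least $\kappa$ private cells. Then $\Pr[G]\ge1-2^{-\kappa}$. A private cell of $j$ gives a coordinate $\chi_{a,c}$ that is 1 on $y_j$ and 0 on all of $I\setminus\{y_j\}$. Thus $G$ implies that $I$ is 1-separated.

**Queries.** Let $g^-$ agree with $g$, except that it answers $-1$ whenever $y\in Y\setminus I$. The runs $\mathsf{ALG}^g$ and $\mathsf{ALG}^{g^-}$ make the same queries up to and including the first such query.

The function $g^-$ is determined by $E$ and the labeled samples. Indeed, for $y\notin I$ it equals $\mathrm{sgn}(E(y))$ if $E(y)\ne0$, and it equals $-1$ otherwise.

Condition on the $v_a$, the labeled samples and the coins, with $G$ holding. This fixes all queries of $\mathsf{ALG}^{g^-}$. The $t$-values and labels of the samples depend on the passwords only through the sampled $y_j$. Hence the passwords of cells that no sample uses remain uniform and independent.

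A query with $y\in Y\setminus I$ must have an index $j\notin J$, and it must guess at least $\kappa$ of these passwords. If $\mathsf{ALG}$ makes $Q$ queries, Lemma 3.1 now gives $2^{-\kappa}+Q\,2^{-\kappa d}\ge1/4$. Thus $Q\ge2^{\kappa d}/5$. Since $\kappa d\ge\max\{\kappa,\ n/(256k)\}$, this is $\exp(\Omega(n/k))$. ∎

## 4 A Tester with Dimension-free Sample Complexity

In Sections 4.1 and 4.2 we fix a distribution $\mu$ on $\{0,1\}^n$, an LTF $g$, and positive integers $N$ and $m$. Let
$$\mathcal S=\mathcal S(\mu,g)=\{\mathrm{Dis}(g,h):\ h\text{ is an LTF and }\mu(\mathrm{Dis}(g,h))\le1/N\}.$$
We will show that a few samples from any distribution $\mathcal D$ determine a set of small $\mu$-measure that nearly covers, under $\mathcal D$, every member of $\mathcal S$.

### 4.1 Counting Disagreement Sets

The first lemma is Chow's argument [9], applied to small disagreement sets. Its bound does not depend on the number of points.

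**Lemma 4.1.** *Let $x_1,\dots,x_T\in\{0,1\}^n$, with repetitions allowed. As $h$ ranges over LTFs, at most $(2a+1)^{n+1}$ distinct sets $A_h=\{i:h(x_i)\ne g(x_i)\}$ have size at most $a$.*

*Proof.* Write $\bar x=(1,x)$. If $|A_h|\le a$, then $\sum_{i\in A_h}g(x_i)\bar x_i$ lies in $\{-a,\dots,a\}^{n+1}$. It suffices to show that this vector determines $A_h$.

Suppose that $A_h\ne A_{h'}$ give the same vector. We have $h=-g$ at indices in $A_h\setminus A_{h'}$, and $h=g$ at indices in $A_{h'}\setminus A_h$. Subtracting the two sums gives
$$\sum_{i\in A_h\triangle A_{h'}}h(x_i)\bar x_i=0.$$
Since the cube is finite, some $w$ satisfies $h(x)\,w^T\bar x>0$ at all its points. Taking the inner product with $w$ gives a contradiction. ∎

In particular, there are at most $(2^{n+1}+1)^{n+1}\le2^{(n+1)(n+2)}$ LTFs on the cube.

Call an $m$-tuple of points *coherent* if a single member of $\mathcal S$ contains all its entries.

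**Lemma 4.2.** *A tuple drawn from $\mu^m$ is coherent with probability at most $2(6m+1)^{n+1}(3/N)^m$.*

*Proof.* Fill an $m\times N$ array with independent draws from $\mu$, and independently select a uniform position in each row. The selected tuple has law $\mu^m$. Let $B$ be the event that some $S\in\mathcal S$ contains all the selected entries and at most $3m$ entries of the array in total.

Condition on the selected positions and their entries, and suppose the tuple is coherent with witness $S$. The expected number of other entries in $S$ is at most $m$. So with probability at least $1/2$ there are at most $2m$ of them. Hence $\Pr[B]\ge\frac12\Pr[\text{coherent}]$.

Now condition on the array instead. By Lemma 4.1, the members of $\mathcal S$ cut out at most $(6m+1)^{n+1}$ sets of at most $3m$ positions. Such a set, with $a_i$ positions in row $i$, contains all the selected positions with probability $\prod_i(a_i/N)$. By the AM–GM inequality this is at most $(3/N)^m$. So $\Pr[B]\le(6m+1)^{n+1}(3/N)^m$. ∎

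### 4.2 The Container Lemma

Put $\eta=7(6m+1)^{(n+1)/m}/N$. The probability in Lemma 4.2 is strictly less than $\eta^m$.

**Lemma 4.3.** *One can assign to each sequence $\phi$ of fewer than $m$ points a set $\Lambda(\phi)\subseteq\{0,1\}^n$ with $\mu(\Lambda(\phi))\le\eta$, so that every coherent tuple $(x_1,\dots,x_m)$ has an index $i$ with $x_i\in\Lambda(x_1,\dots,x_{i-1})$.*

*Proof.* Let $P(\phi)$ be the probability that $\phi$ becomes coherent when it is extended to length $m$ by independent draws from $\mu$. Define
$$\Lambda(\phi)=\{x:\ P(\phi,x)>P(\phi)/\eta\}.$$
Since $P(\phi)=\mathbb E_{x\sim\mu}P(\phi,x)$, Markov's inequality gives $\mu(\Lambda(\phi))\le\eta$. If a coherent tuple had no index as claimed, then
$$1=P(x_1,\dots,x_m)\le\eta^{-m}P(\emptyset)<1,$$
which is impossible. ∎

**Lemma 4.4 (Container Lemma).** *Let $\delta\in(0,1)$ and $K=\lceil m/\delta^2\rceil$. Draw $z_1,\dots,z_K$ independently from any distribution $\mathcal D$ on the cube. Let $C$ be the union of $\Lambda(\phi)$ over all subsequences $\phi$ of $(z_1,\dots,z_K)$ of length less than $m$. Then $\mu(C)\le(eK/m)^m\eta$ always holds, and*
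$$\mathbb E\Big[\max_{S\in\mathcal S}\mathcal D(S\setminus C)\Big]\le2\delta.$$

*Proof.* There are at most $\sum_{i<m}\binom Ki\le(eK/m)^m$ such subsequences, which gives the first claim.

Fix $S\in\mathcal S$. Start with the empty sequence $\phi$ and scan the samples in order, appending $z_i$ to $\phi$ whenever $z_i\in S\setminus\Lambda(\phi)$. By Lemma 4.3, $\phi$ never reaches length $m$. Let $\phi_i$ be its value just before step $i$. Given the past, step $i$ appends a point with probability $\mathcal D(S\setminus\Lambda(\phi_i))$. Since $\Lambda(\phi_i)\subseteq C$,
$$m\ \ge\ \sum_{i=1}^K\mathbb E\,\mathcal D(S\setminus\Lambda(\phi_i))\ \ge\ K\cdot\mathbb E\,\mathcal D(S\setminus C).$$
Thus $\mathbb E\,\mathcal D(S\setminus C)\le\delta^2$ for each fixed $S$.

To handle all $S$ together, greedily choose $S_1,S_2,\ldots\in\mathcal S$ for as long as some member adds more than $\delta$ to the $\mathcal D$-mass of their union. This choice does not depend on the samples, and it stops after $a\le1/\delta$ steps. Every $S\in\mathcal S$ then satisfies
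$$\mathcal D(S\setminus C)\le\delta+\sum_{i\le a}\mathcal D(S_i\setminus C).$$
The right side does not depend on $S$, and its expectation is at most $2\delta$. ∎

### 4.3 The Tester

**Choices of parameters.** Set
$$\alpha=\frac\gamma5,\qquad \delta=\frac{\alpha\epsilon}{200},\qquad m=\Big\lceil A\,\frac r\alpha\log\frac r\alpha\Big\rceil,\qquad K=\Big\lceil\frac m{\delta^2}\Big\rceil,\qquad \beta=\frac{\alpha n}r.$$
Here $A$ is a sufficiently large absolute constant, so that in particular $m/\log(6m+1)\ge4r/\alpha$. The sample bound claimed in Theorem 1.3 is $O(rK)$.

If $\beta<m\log(eK/m)$, then $n/\epsilon=O(rm\log(1/\delta)/\delta)=O(rK)$. In this case we use the known tester that draws $O(n/\epsilon)$ samples and makes no queries [5, Theorem 1.1].

From now on assume $\beta\ge m\log(eK/m)$. Then $n\ge\beta\ge m\ge A$, and so $r\le\alpha n/2$. Also, $\beta^2\ge\beta m\ge An$. Let
$$B=2^{n/r+\beta},\qquad N=\lceil2^{n/r+3\beta}\rceil.$$
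We have $(eK/m)^m\le2^\beta$ and $7(6m+1)^{(n+1)/m}\le7\cdot2^{\beta/2}\le2^\beta$. The set $C$ in the Container Lemma therefore satisfies
$$\mu(C)\le2^{2\beta}/N\le1/B.\tag{4.1}$$

**The algorithm.** Draw $r-1$ batches of $K$ samples each, and a final batch of $\lceil2/\epsilon\rceil$ samples. Give every point of the cube weight 1. Let $\mu_j$ denote the distribution proportional to the weights at the start of round $j$.

1. In each round $j=1,\dots,r-1$:
   - Query $4n^2N$ independent points from $\mu_j$.
   - Choose an LTF $g_j$ consistent with the answers, and reject if none exists.
   - Construct $C_j$ by the Container Lemma from $\mu_j$, $g_j$ and the $j$th batch of samples.
   - Multiply the weight of every point in $C_j$ by $B$.
2. In round $r$, query every point $x$ with $\mu_r(x)\ge1/B$.
3. Choose an LTF $h$ consistent with all the queries, and reject if none exists. Accept if and only if $h$ agrees with $f$ on the final batch.

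Consistent LTFs are chosen by a fixed rule that looks only at the queries and their answers.

*Proof of Theorem 1.3.* The algorithm draws $O(rK)$ samples. The last round makes at most $B$ queries. Since $\beta\ge\sqrt{An}$, every round makes at most
$$4n^2N\le2^{n/r+5\beta}=2^{(1+\gamma)n/r}$$
queries.

Suppose $f$ is $\epsilon$-far from LTFs. The hypothesis $h$ is an LTF chosen independently of the final batch. So the algorithm accepts with probability at most $(1-\epsilon)^{2/\epsilon}<1/3$.

Now suppose $f$ is an LTF, so that consistent LTFs always exist. Let $G$ be the event that, for every $j<r$, each LTF consistent with the queries of round $j$ differs from $f$ on $\mu_j$-mass at most $1/(2N)$. A union bound over rounds and LTFs gives
$$\Pr[\neg G]\le r\,2^{(n+1)(n+2)}e^{-2n^2}\le0.01.$$

Define $\xi_j=\max_{S\in\mathcal S(\mu_j,g_j)}\mathcal D(S\setminus C_j)$. The $j$th batch is independent of $(\mu_j,g_j)$, so the Container Lemma gives $\mathbb E\,\xi_j\le2\delta$.

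Let $X=\mathrm{Dis}(f,h)$. On the event $G$, both $\mathrm{Dis}(g_j,f)$ and $\mathrm{Dis}(g_j,h)$ belong to $\mathcal S(\mu_j,g_j)$, and their union contains $X$. Hence, on $G$,
$$\mathcal D(X\setminus C_j)\le2\xi_j\qquad\text{for all }j<r.\tag{4.2}$$
This step needs the maximum in the Container Lemma, because $h$ depends on the $j$th batch.

We next show that every point of $X$ lies outside many containers. By (4.1), the total weight at most doubles in each round, so it never exceeds $2^{n+r}$. Let $x\in X$ belong to exactly $c$ containers, so that its final weight is $B^c$. Since $h(x)\neq f(x)$, the point $x$ was not queried in round $r$. Thus $B^c/2^{n+r}<1/B$. Taking logarithms,
$$(c+1)(1+\alpha)\frac nr\ <\ n+r\ \le\ \Big(1+\frac\alpha2\Big)n.$$
It follows that $c+1<(1-\alpha/4)r$. So $x$ lies outside $r-1-c>\alpha r/4$ of the containers.

Summing over $x\in X$ with weights $\mathcal D(x)$ and applying (4.2), we obtain on $G$
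$$\frac{\alpha r}4\,\mathcal D(X)\ \le\ \sum_{j<r}\mathcal D(X\setminus C_j)\ \le\ 2\sum_{j<r}\xi_j.$$
Therefore $\mathbb E[\mathbf 1_G\,\mathcal D(X)]\le16\delta/\alpha=0.08\epsilon$. The final batch has at most $3/\epsilon$ samples, so the algorithm rejects with probability at most $0.01+0.24<1/3$. ∎

The proof also shows that when $f$ is an LTF, the hypothesis $h$ has error at most $\epsilon$ with probability at least $0.9$. Thus the same algorithm is a proper PAC learner with membership queries.

### 4.4 Proof of the Main Theorem

*Proof of Theorem 1.1.* The hypotheses imply $r=o(\sqrt n)$. Hence $n/r\to\infty$ and $\log r=o(n/r)$.

For the lower bound, suppose a tester makes at most $Q$ queries in total. Apply Theorem 1.2 with sample bound $\max\{k,\lceil\sqrt n\rceil\}=o(n)$ and with every $q_i=Q$. This gives $(Q+1)^r\ge2^{n-o(n)}$, so $Q\ge2^{(1-o(1))n/r}$.

For the upper bound, let $T=k/(r^2\log2r)$, which tends to infinity, and take $\gamma=T^{-1/5}$ in Theorem 1.3. The tester draws
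$$O\big(r^2\log(2r)/\gamma^4\big)=O\big(kT^{-1/5}\big)$$
samples, which is at most $k$ for large $n$. It makes at most $r\,2^{(1+\gamma)n/r}=2^{(1+o(1))n/r}$ queries. ∎

## A Missing Proofs

*Proof of Lemma 2.1.* By the Sauer–Shelah lemma, LTFs induce at most $(M+1)^{n+1}$ labelings of the support. By Hoeffding's inequality, each is within distance $\epsilon$ of the random labeling with probability at most $\exp(-2(1/2-\epsilon)^2M)$. Since $M\ge n^{3/2}$, we have $(n+1)\log(M+1)=o(M)$. A union bound completes the proof. ∎

*Proof of Lemma 2.2.* Let $\varphi$ be the density of $\theta$. For $j\in\mathbb Z$, put $a_j=\int_{j-1/2}^j\varphi$ and $b_j=\int_j^{j+1/2}\varphi$. The first pair takes the values $(j,1)$ and $(j,-1)$ with probabilities $a_j$ and $b_j$. The second pair takes each of them with probability $(a_j+b_j)/2$. Their total variation distance is therefore
$$\frac12\sum_j|a_j-b_j|\ \le\ \frac12\int\big|\varphi(x)-\varphi(x+\tfrac12)\big|\,dx\ \le\ \frac14\int|\varphi'|\ =\ \frac12\max\varphi,$$
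which is at most $1/\tau$. ∎
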